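# Gauss–Newton Methods for the Softmax Loss: Nearly Tight Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gauss–Newton matrix of an overparametrized softmax loss is a basic example of a Hessian approximation whose error is controlled by the gradient norm. We determine, up to logarithmic factors, how fast such losses can be minimized. Suppose that the logits are $G$-Lipschitz and have $L$-Lipschitz gradients, that a minimizer lies within distance $R$, and that the optimal value is at most $\varepsilon/2$. Let $\kappa=LR^2\ge1$ and $B=GR\ge1$, and let $\tau\ge3$ bound $\ln(f(x_0)/\varepsilon)$. In unrestricted dimension, the number of Jacobian queries needed to reach loss $\varepsilon$ is
$$\tilde\Theta\big(\min\{\sqrt{\kappa\tau},\ (\kappa B)^{\alpha},\ \kappa,\ B^2\}\big),$$
where $\alpha=1/2$ for star-convex losses and $\alpha=2/5$ for convex ones. The upper bounds are attained by deterministic methods. The lower bounds use instances of exponential dimension and hold for randomized methods, even with exact derivatives of every order.

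## 1 Introduction

We study the minimization of the softmax loss
$$
\min_{x\in\mathbb R^n}\ f(x)=\sum_{i=1}^N\ell(\phi(x,a_i),b_i),\qquad \ell(v,b)=\ln\sum_je^{v_j}-v_b. \tag{1}
$$
Here $\phi(\cdot,a_i)$ is a nonlinear map giving the logits of sample $i$, and there are at least two classes.

Shestakov et al. (2025) proposed HAT, a regularized Newton method with an approximate Hessian $H$. On convex functions with Lipschitz Hessian, they obtain $O(\varepsilon^{-1/2})$ iterations when $H$ is sufficiently positive definite and the *relative inexactness* $\|\nabla^2f-H\|/\|\nabla f\|^{1/2}$ is bounded. Problem (1) is one of two losses for which they verify this bound analytically. Their Appendix B shows that the generalized Gauss–Newton matrix satisfies $\|\nabla^2f(x)-H(x)\|\le2Lf(x)$. Under star-convexity this gives
$$
\|\nabla^2f(x)-H(x)\|\le2L\|\nabla f(x)\|\,\|x-x_*\|+2Lf(x_*),
$$
and they drop the last term for overparametrized models. A softmax loss is always positive, so we formalize overparametrization as $f(x_*)\le\varepsilon/2$.

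This example raises three questions. How far can the rate be improved? Is anything lost by replacing the Hessian with Gauss–Newton information? Does convexity, which the rate of HAT assumes, give more than star-convexity, which suffices for the error bound?

## 2 Our contribution

We answer these questions up to logarithmic factors, under Assumptions 1–3 below. Let
$$
T_{\rm star}=\min\{\sqrt{\kappa\tau},(\kappa B)^{1/2},\kappa,B^2\},\qquad 
T_{\rm cvx}=\min\{\sqrt{\kappa\tau},(\kappa B)^{2/5},\kappa,B^2\}. \tag{2}
$$

1. **Upper bounds.** Logits and their Jacobians suffice to solve (1) in $\tilde O(T_{\rm star})$ queries for star-convex losses and $\tilde O(T_{\rm cvx})$ queries for convex ones. The dependence on the accuracy is at worst $\sqrt{\ln(1/\varepsilon)}$.
2. **Lower bounds.** In high dimension, no randomized method improves these bounds by more than logarithmic factors, even with exact Hessians and higher derivatives.
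3. **The value of convexity.** Suppose that the initial loss is unrestricted ($\tau=\infty$). Then $T_{\rm cvx}<T_{\rm star}$ exactly when $\kappa^{1/4}<B<\kappa^{3/2}$. At $B=\kappa$ the two complexities are $\kappa^{4/5}$ and $\kappa$. For $B\ge\kappa^{3/2}$, even convex losses need $\tilde\Omega(LR^2)$ queries.

Table 1 compares these results with earlier ones.

| Reference | Class | Information | Upper bound | Lower bound |
|---|---|---|---|---|
| Shestakov et al. (2025) | convex, Lipschitz Hessian, bounded relative inexactness | $\nabla f$, $H$ | $O(\varepsilon^{-1/2})$ | none |
| Lobanov (2026) | convex | $\nabla f$ | order $(\kappa+B^2)^{3/5}$ | for a wider class; deterministic first-order methods |
| This paper | star-convex | Jacobians | $\tilde O(T_{\rm star})$ | matching; randomized methods, all derivatives |
| This paper | convex | Jacobians | $\tilde O(T_{\rm cvx})$ | matching; randomized methods, all derivatives |

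*Table 1. Guarantees for the overparametrized problem (1). The second row is our specialization of a general result, explained in Section 3.*

## 3 Related methods and lower bounds

**Inexact Newton methods.** For a Hessian error $\delta$ and an $L_2$-Lipschitz Hessian, the optimal convex rate is $(\delta/\varepsilon)^{1/2}+(L_2/\varepsilon)^{2/7}$ (Chen et al., 2026). Semenov et al. (2025) obtain non-accelerated linear rates for approximations whose error is proportional to the gradient norm.

**Generalized smoothness.** The closest result is due to Lobanov (2026), for convex functions with $\|\nabla^2f\|\le H_0+H_1(f-f_*)$. He follows normalized gradient steps by an accelerated method and obtains a dependence of order $(H_1R^2)^{3/5}$. He also proves that this exponent is optimal for deterministic first-order methods. Loss (1) belongs to his class with $H_1=O(L+G^2)$ and $H_0=H_1f_*$.

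We use the same two-phase idea for our convex upper bound, and we recover the exponent $3/5$ when $G^2=L$. When $G^2$ and $L$ differ polynomially, our bound is polynomially smaller. It also stays finite as $G\to\infty$.

**Gauss–Newton methods.** Steps that linearize only the inner map are analysed by Nesterov (2007) and Drusvyatskiy and Paquette (2019). Yudin and Gasnikov (2026) give lower bounds and matching methods for nonlinear systems. These analyses use an additive model error, whereas ours uses a multiplicative one.

**Star-convex acceleration.** Our outer loop adapts the line-search schemes of Nesterov et al. (2021) and Hinder et al. (2020). Martínez-Rubio (2025) combines such a search with inexact proximal steps.

**Hard instances.** We use the smoothed maximum of Guzmán and Nemirovski (2015). Gated chains and bounded cutoffs come from Carmon et al. (2020), and Hinder et al. (2020) use related chains for quasar-convex functions. The new ingredient is a tree of public constraints that makes a gated loss globally convex.

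## 4 Complexity of the softmax loss

**Notation.** Norms are Euclidean or operator norms, $\mathbb B(x,r)$ is a closed ball, and $[M]=\{1,\dots,M\}$. The letter $C$ denotes absolute constants. In complexity bounds, a tilde hides powers of $\ln(3T)$, where $T\le\kappa$ is the relevant quantity in (2).

**Assumption 1.** Every logit is $C^2$, with $\|\nabla\phi_j(x,a_i)\|\le G$ and $\|\nabla^2\phi_j(x,a_i)\|\le L$ for all $x$.

**Assumption 2.** The loss has a minimizer $x_*\in\mathbb B(x_0,R)$. Its value satisfies $f_*\le\varepsilon/2$, and $f(x_0)\le e^\tau\varepsilon$.

**Assumption 3.** The loss is either (a) star-convex, meaning $f_*\ge f(x)+\langle\nabla f(x),x_*-x\rangle$ for all $x$, or (b) convex.

Throughout, $\kappa=LR^2\ge1$, $B=GR\ge1$ and $\tau\ge3$. We allow $G=\infty$ and $\tau=\infty$. We write $T=T_{\rm star}$ in case (a) and $T=T_{\rm cvx}$ in case (b). Methods know these parameters.

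A *Jacobian query* at $x$ returns the logits of all samples and their Jacobians $\mathrm J_i(x)$. A *local query* returns the germs of all logits at $x$, and hence all their derivatives. Computation between queries is not counted.

One Jacobian query determines the convex model
$$
f_x(y)=\sum_i\ell\big(\phi(x,a_i)+\mathrm J_i(x)(y-x),\,b_i\big).
$$
Its Hessian at $y=x$ is the Gauss–Newton matrix.

**Lemma 1.** *Under Assumption 1, $|\ln f(y)-\ln f_x(y)|\le L\|y-x\|^2$ and $\|\nabla\ln f(x)\|\le2G$ for all $x,y$.*

### 4.1 Proposed algorithm

Rescale $x$ so that $L=1$. Since the model error is multiplicative, we divide the loss by its current value $\gamma$ before regularizing:
$$
\Phi(p)=f(p)/\gamma+18\|p-y\|^2,\qquad\Psi(y)=\min_p\Phi(p).
$$
Let $\delta$ be the largest power of two not exceeding $(500\kappa)^{-2}$, and let $\xi=\delta/1024$. To approximate $\Psi(y)$, start from $p_0=y$ and take $\log_2(1/\xi)$ steps
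$$
p_{j+1}=\arg\min_p\big\{f_{p_j}(p)/\gamma+18\|p-y\|^2\big\}. \tag{3}
$$
Denote the last point by $\hat p(y)$, and put $\hat\Psi(y)=\Phi(\hat p(y))\ge\Psi(y)$.

**Algorithm 1.** Input: $x_1\in\mathbb B(x_0,R)$ and $v_1=x_0$. For $k=1,2,\dots$, while $f(x_k)>\varepsilon$:

1. Set $\gamma=f(x_k)$ and $y(t)=x_k+t(v_k-x_k)$.
2. If $\hat\Psi(v_k)\le1$, set $y_k=v_k$. Otherwise bisect $[t_-,t_+]=[0,1]$ down to length $\delta$, and set $y_k=y(t_-)$. The midpoint $t$ replaces $t_-$ if $\hat\Psi(y(t))\le1$, and replaces $t_+$ otherwise.
3. Set $x_{k+1}=\hat p(y_k)$ and $d_k=36(y_k-x_{k+1})$.
4. If $\hat\Psi(y_k)\le7/8$, set $v_{k+1}=v_k$. Otherwise set $v_{k+1}=v_k-d_k/(4\|d_k\|^2)$.

The iterations fall into two groups. In the first, the loss decreases by a constant factor. In the second, $\ln f$ decreases by about $\|d_k\|^2$, while $\|v_k-x_*\|^2$ decreases by about $\|d_k\|^{-2}$. The Cauchy–Schwarz inequality then gives the bound $\sqrt{\kappa\tau}$. The other terms of (2) come from normalized gradient steps and from the choice of $x_1$.

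**Theorem 1 (upper bounds).** *Under Assumptions 1–3, a deterministic method finds $\hat x$ with $f(\hat x)\le\varepsilon$ using $O(T\ln^2(3T))$ Jacobian queries.*

### 4.2 Hard instances

We describe the idea here and give full proofs in Appendix A. The instances hide about $mD$ coordinates, which can be discovered only one at a time. They are arranged in $D$ blocks of length $m$, and finishing a block lowers $\ln f$ by a logarithmic amount. A gated chain of this kind can be made star-convex.

Convexity is harder to obtain. The loss attached to an early block must eventually fall by a factor exponential in $D$, although its logit has small curvature and initially reveals nothing about later blocks.

We place the blocks at the leaves of a binary tree. Each node receives a *key*, a coordinate whose name contains all secrets of its subtree. Higher keys must travel farther, so they can produce large drops with little curvature. Because of the names, public constraints can force a key to move only after its subtree has moved, without disclosing any secret.

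On the feasible set, every nonconvex sample is then exponentially dominated by a convex one. Outside it, the samples that encode the constraints supply the missing curvature.

**Theorem 2 (lower bounds).** *There is an absolute constant $C$ with the following property. Fix $L,G,R,\tau,\varepsilon$ with $\kappa,B\ge1$ and $\tau\ge3$, and fix either case of Assumption 3. In dimension $\exp(\tilde O(T))$ there is a finite family of two-class losses satisfying Assumptions 1–3 such that every randomized method making fewer than*
$$
\big\lfloor T/(C\ln^C(3T))\big\rfloor
$$
*local queries returns, on some member of the family, a point with $f(\hat x)>2\varepsilon$ with probability at least $3/4$.*

In particular, such a method fails to reach $f(\hat x)-f_*\le\varepsilon$. The hard losses have Lipschitz Hessians and bounded initial sublevel sets, as the convex analysis of HAT requires. The Lipschitz constant of the Hessian is not a parameter of our class.

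## 5 Conclusion

For overparametrized softmax losses, the quantities (2) describe the worst-case query complexity up to logarithmic factors. Jacobians already attain it, and higher derivatives do not improve it. Convexity changes only the exponent of $\kappa B$, from $1/2$ to $2/5$.

These conclusions have three limitations. Step (3) is a regularized softmax regression, which costs more than the quadratic step of HAT. The hard instances have exponential dimension and may have exponentially many samples. Finally, because of the logarithmic gap, the factor $\sqrt\tau$ is shown to be necessary only when $\tau$ exceeds a fixed power of $\ln(3T)$.

## Appendix A. Missing proofs

### A.1 Upper bounds

**Proof of Lemma 1.** As in Shestakov et al. (2025), $\|\nabla_v\ell\|_1=2(1-e^{-\ell})\le2\ell$. Hence $\ln\ell$ is $2$-Lipschitz in the maximum norm. Linearization changes each logit by at most $L\|y-x\|^2/2$, and moving from $x$ to $y$ changes it by at most $G\|y-x\|$. The resulting multiplicative bounds on each $\ell$ are preserved by summation. ∎

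**Lemma 2.** *Let Assumptions 1–3 hold.*

1. *We have $f(x_0)\le e^{2B}f_*$. A minimizer $x'$ of $f_{x_0}$ over $\mathbb B(x_0,R)$ satisfies $f(x')\le e^{2\kappa}f_*$.*
2. *With $t$ queries one finds $\bar x\in\mathbb B(x_0,R)$ such that $1-f_*/f(\bar x)\le2B/\sqrt t$. If $f$ is convex, then also $f(\bar x)\le e^{2B/\sqrt t}f_*$.*

*Proof.* Part 1 follows from Lemma 1, since $f(x')\le e^\kappa f_{x_0}(x')\le e^\kappa f_{x_0}(x_*)\le e^{2\kappa}f_*$.

Part 2 is the classical argument for normalized gradient steps (Nesterov, 2018, Section 3.2). Take steps of length $h=R/\sqrt t$ along $-n_k=-\nabla f(x_k)/\|\nabla f(x_k)\|$, projecting onto the ball. A zero gradient would already certify optimality. Put $s_k=\langle n_k,x_k-x_*\rangle\ge0$. Summing
$$\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2-2hs_k+h^2$$
gives $s_k\le R/\sqrt t$ for some $k<t$. Star-convexity yields $1-f_*/f(x_k)\le2Gs_k$. Convexity yields $f(x_k)\le f(x_*+s_kn_k)\le e^{2Gs_k}f_*$. Let $\bar x$ be the best iterate. ∎

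**Lemma 3.** *Let $L=1$ and $\Psi(y)\le1$, and let $p_*$ minimize $\Phi$. Then $\|\hat p(y)-p_*\|\le\xi$ and $\hat\Psi(y)\le\Psi(y)+\xi$.*

*Proof.* Write $e_j=\|p_j-p_*\|$, $s_j=\|p_{j+1}-p_j\|$ and $\Psi=\Psi(y)$. Note that $e_0^2\le1/18$. The objective in (3) is $36$-strongly convex. By Lemma 1, it is within a factor $e^{\|p-p_j\|^2}$ of $\Phi(p)$. Therefore
$$
e^{-s_j^2}\Phi(p_{j+1})+18e_{j+1}^2\le e^{e_j^2}\Psi. \tag{4}
$$
Since $\Phi(p_{j+1})\ge\Psi$ and $\Psi\le1$, induction gives
$$18e_{j+1}^2\le2e_j^2+s_j^2\le4e_j^2+2e_{j+1}^2,$$
so $e_{j+1}\le e_j/2$. Then (4) gives $\Phi(p_{j+1})\le e^{13e_j^2/4}\Psi\le\Psi+7e_j^2$. Both claims follow from $e_j^2\le4^{-j}/18$. ∎

**Lemma 4.** *Let Assumptions 1–3 hold with $L=1$, and suppose that $f(x_1)\le e^{\tau_1}\varepsilon$ with $0\le\tau_1\le2\kappa$. Then Algorithm 1 stops within $48\sqrt{\kappa(\tau_1+1)}+1$ iterations.*

*Proof.* Let $k_0=\lfloor48\sqrt{\kappa(\tau_1+1)}\rfloor+1\le85\kappa$. Suppose that $f(x_k)>\varepsilon$ for all $k\le k_0+1$. We always have $\Psi(y_k)\le1$, because either $\hat\Psi(y_k)\le1$ or $y_k=x_k$. Lemma 3 gives
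$$
\frac{f(x_{k+1})}{f(x_k)}+\frac{\|d_k\|^2}{72}=\hat\Psi(y_k)\le1+\xi. \tag{5}
$$
In particular, $\|x_{k+1}-y_k\|\le1/4$.

We prove by induction that $\|v_k-x_*\|\le R$. If this holds up to index $k$, then $\|x_k-x_*\|\le2R+k/4$, so $\|v_k-x_k\|\le25\kappa$. Only iterations with $\hat\Psi(y_k)>7/8$ change $v_k$, so consider one of them.

Let $p_*$ minimize $\Phi$ at $y=y_k$, and put $d=36(y_k-p_*)=\nabla f(p_*)/\gamma$. Star-convexity and $f_*/\gamma\le1/2$ give
$$
\langle d,y_k-x_*\rangle\ge36\|y_k-p_*\|^2+\frac{f(p_*)-f_*}{\gamma}\ge\Psi(y_k)-\frac12\ge\frac38-\xi.
$$
If bisection was used, Lemma 3 implies $\Psi(y(t_+))>1-\xi$. Using $p_*$ as a candidate in the definition of $\Psi(y(t_+))$ gives
$$
1-\xi<\Psi(y_k)+\delta\langle d,v_k-x_k\rangle+18\delta^2(25\kappa)^2.
$$
Since $v_k-y_k=(1-t_-)(v_k-x_k)$, it follows that $\langle d,v_k-y_k\rangle\ge-\xi/\delta-18\delta(25\kappa)^2\ge-0.05$. This bound also holds when $y_k=v_k$.

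Finally, $\|d_k-d\|\le36\xi$, so $\langle d_k,v_k-x_*\rangle\ge1/4$. Thus $d_k\ne0$ and
$$
\|v_{k+1}-x_*\|^2\le\|v_k-x_*\|^2-\frac1{16\|d_k\|^2}, \tag{6}
$$
which completes the induction.

Let $k_1$ count the iterations with $\hat\Psi(y_k)\le7/8$, and let $\mathcal I$ be the set of the others. Sum the decreases of $\ln f$ given by (5), using $k_0\xi\le1$, and sum (6):
$$
\frac{k_1}8+\sum_{k\in\mathcal I}\frac{\|d_k\|^2}{72}\le\tau_1+1,\qquad\sum_{k\in\mathcal I}\|d_k\|^{-2}\le16\kappa.
$$
By Cauchy–Schwarz, $|\mathcal I|\le34\sqrt{\kappa(\tau_1+1)}$. Since $\tau_1+1\le3\kappa$, we also have $k_1\le14\sqrt{\kappa(\tau_1+1)}$. This contradicts $k_0=k_1+|\mathcal I|$. ∎

**Proof of Theorem 1.** If $T=B^2$, apply Lemma 2 with $t=\lceil16B^2\rceil$. It gives $f(\bar x)\le2f_*\le\varepsilon$.

Otherwise $T<B^2$, and (2) implies $\kappa\le T^2$. Let $x_1$ be the best of $x_0$, $x'$ and $\bar x$, with $t=\lceil T\rceil$. Lemma 4 applies with $\tau_1=\min\{\tau,2B,2\kappa\}$, and in the convex case the minimum may also include $2B/\sqrt t$. In both cases $\kappa\tau_1\le2T^2$. So there are $O(T)$ iterations, each using $O(\ln^2(3\kappa))=O(\ln^2(3T))$ queries. ∎

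### A.2 Hidden coordinates

Fix integers $m\ge1$ and $D=2^Q$ with $Q\ge0$. From now on, $a\lesssim b$ means $a\le C\ln^C(3mD)\,b$. Put
$$
\eta=\frac1{32(Q+1)},\qquad\nu=\frac{\eta}{16m}.
$$

**Slots.** Take a complete binary tree with $D$ leaves. Number its $K=2D-1$ nodes in post-order, so that $K$ is the root. Let $q_k$ be the height of node $k$. Write $j\succeq k$ if $j=k$ or $j$ is an ancestor of $k$.

Each leaf owns $m$ *slots*, and each internal node owns one. The last slot of a node is its *key*. Number the slots $1,\dots,S$ in the order of their nodes, so that $S\ge mD$.

For a key $s$, let $I_s$ be the set of all slots in its node's subtree. For any other slot, let $I_s=\{s\}$. A key at height $q$ has $m2^q\le|I_s|\le2m2^q$. Hence $R_0^2:=\sum_s|I_s|$ satisfies $mD\le R_0^2\lesssim mD$.

**Coordinates.** Let $M=\lceil64S^2R_0^2/\nu^2\rceil$. The coordinates of $x$ are indexed by pairs $(s,\alpha)$ with $\alpha\in[M]^{I_s}$. Put $\bar x_{s,\alpha}=x_{s,\alpha}/\sqrt{|I_s|}$. For a secret $\omega\in[M]^S$, define
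$$u_s(x)=\bar x_{s,\omega|I_s}.$$
Let $x^\omega$ be the point with $u_s=1$ for all $s$ and all other coordinates zero. Then $\|x^\omega\|=R_0$.

**Smoothing.** For a convex $\beta$-Lipschitz function $F$, take the envelope
$$x\mapsto\min_d\{F(x+d)+\beta\|d\|^2/\varrho\}$$
and convolve it with a smooth probability density supported in $\mathbb B(0,\varrho/2)$. Call the result $\mathcal S_{\beta,\varrho}F$. It is convex, $\beta$-Lipschitz and $C^\infty$, with bounded derivatives. It is within $\beta\varrho$ of $F$, and its Hessian has norm at most $2\beta/\varrho$. Since the minimizing $d$ has norm at most $\varrho/2$, its value at $x$ depends only on the restriction of $F$ to $\mathbb B(x,\varrho)$. It depends on no coordinates other than those of $F$.

**Progress variables.** Let $w_k=u_s$, where $s$ is the key of node $k$. For an internal node, put $z_k=w_k$. For a leaf with slots $s_1<\dots<s_m$, put
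$$
z_k=-\mathcal S_{1,\nu}\Big[\max_{j\le m}(-u_{s_j}-8\nu j)\Big].
$$
Every $z_k$ is concave and lies within $\eta$ of the minimum of $u_s$ over the slots of node $k$. Moreover,
$$
\|\nabla z_k\|\le1,\qquad\|\nabla^2z_k\|\lesssim m,\qquad\|\nabla w_k\|^2\le\frac1{m2^{q_k}}. \tag{7}
$$

**Cutoffs.** Fix a nondecreasing $C^\infty$ function $\sigma$ that vanishes on $(-\infty,0]$, is convex on $(-\infty,1/2]$, and satisfies $\sigma(t)+\sigma(1-t)=1$. Define
$$
\chi(t)=\sigma(4t-1),\qquad\pi(x)=x\,\sigma\Big(\frac{9-\|x\|^2/R_0^2}5\Big).
$$
The gate $\chi$ equals $0$ below $1/4$ and $1$ above $1/2$. By convention, $\chi(z_0)=\chi(w_0)=1$.

The map $\pi$ is the identity on $\mathbb B(0,2R_0)$ and vanishes outside $\mathbb B(0,3R_0)$. Its norm is at most $3R_0$. Its first two derivatives are bounded by $C$ and $C/R_0$.

Call slot $s$ *quiet* at $x$ if $|u_s(\pi(x))|<\nu$. Call a family of functions indexed by $\omega$ *sequential* if, for each $t$, there is a function determined by $\omega_1,\dots,\omega_t$ that agrees with it near every point at which all slots $s\ge t$ are quiet.

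**Lemma 5.** *Suppose that all slots $s\ge t$ are quiet at $x$, and let node $k$ own slot $t$. Near $\pi(x)$, we have $z_j,w_j<1/4$ for all $j\ge k$. There, the variables $z_j$ with $j\le k$ and $w_j$ with $j<k$ agree with fixed functions determined by $\omega_1,\dots,\omega_t$.*

*Proof.* The first claim follows from $\nu+\eta<1/4$. Since $I_s\subseteq[s]$, the second needs proof only for $z_k$ when $k$ is a leaf. On $\mathbb B(\pi(x),2\nu)$, we have $|u_s|<3\nu$ for all $s\ge t$. Consecutive offsets differ by $8\nu$, so the terms after slot $t$ never attain the maximum on this ball. By locality of the smoothing, they can be deleted. ∎

**Lemma 6.** *Let the logits be sequential and let $\omega$ be uniform. For any randomized method making fewer than $S$ local queries, slot $S$ is quiet at the output with probability at least $3/4$.*

*Proof.* Add queries if necessary, so that the method produces $x_1,\dots,x_S$ with $x_S$ its output. Consider an auxiliary run in which query $t$ is answered using the functions determined by $\omega_1,\dots,\omega_t$. In this run, $x_t$ depends only on the random seed and $\omega_1,\dots,\omega_{t-1}$.

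Fix $s\ge t$, and condition on the seed and $\omega_1,\dots,\omega_{s-1}$. The coordinate $(s,\omega|I_s)$ is uniform among $M$ distinct coordinates. At most $9R_0^2/\nu^2$ coordinates of $\pi(x_t)$ have magnitude at least $\nu$. By a union bound, with probability at least $1-9/64$, every slot $s\ge t$ is quiet at $x_t$ for every $t$. On this event, the auxiliary and true runs coincide by induction. ∎

**Hard families.** For $\lambda\ge0$, put $\operatorname{sp}(t)=e^\lambda\ln(1+e^{t-\lambda})$. The parameter $\lambda$ will serve only to rescale the accuracy. This function is convex and increasing, with $\operatorname{sp}(t)\le e^t$ and $\operatorname{sp}'(t)\le e^t$. Also,
$$
\operatorname{sp}(t)\ge \tfrac12e^t,\qquad\operatorname{sp}'(t)\ge \tfrac12e^t,\qquad\operatorname{sp}''(t)\ge\tfrac12\operatorname{sp}'(t)\qquad\text{for }t\le0. \tag{8}
$$

Consider losses $f=\sum_i\operatorname{sp}(g_i)$. Suppose that the logits $g_i$ are sequential and $C^3$, with bounded third derivatives, $\|\nabla g_i\|\le G_0$ and $\|\nabla^2g_i\|\le L_0$. We call the family *$(L_0,G_0,\tau_0)$-hard* if there is $\varepsilon_0>0$ such that, for all $\lambda$ and $\omega$:

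- (H1) $\{f\le f(0)\}\subseteq\mathbb B(0,2R_0)$;
- (H2) $f(0)\le e^{\tau_0}\varepsilon_0$ and $f(x^\omega)\le\varepsilon_0/2$;
- (H3) $f(x)>2\varepsilon_0$ whenever slot $S$ is quiet at $x$.

### A.3 Convex instance

**Proposition 1.** *There is a hard family of convex losses with $L_0\lesssim m$, $G_0\lesssim D$ and $\tau_0\lesssim D$.*

*Proof.* **Step 1: one function per node.** For $0\le q\le Q$, put
$$
\theta_q=\frac12+4q\eta,\qquad\psi_q(z)=2^{(q+4)\sigma((z-\theta_q)/\eta)}-1.
$$
This function rises from $0$ to $2^{q+4}-1$ on the interval $[\theta_q,\theta_q+\eta]\subset[1/2,5/8]$. Its first two derivatives are $\lesssim2^q$ in absolute value. We also have
$$
\psi_q''\le\Lambda_0(1+\psi_q')\quad\text{for some }\Lambda_0\lesssim1. \tag{9}
$$
To see this, write $a=(q+4)\ln2$ and $E=e^{a\sigma}$. Then
$$\psi_q'=Ea\sigma'/\eta,\qquad\psi_q''=\psi_q'a\sigma'/\eta+Ea\sigma''/\eta^2.$$
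The last term is positive only on the convex half of $\sigma$, where $\sigma'\ge\sigma$. There, either $\sigma\le1/a$ and $E\le e$, or $a\sigma'\ge1$ and $E\le\eta\psi_q'$. Both cases give (9).

Fix a smooth function $\zeta$ with bounded derivatives such that $|\zeta|\le3$ and $\zeta(z)=z$ on $[-1,2]$. Define
$$
h_k=-4k-\chi(z_{k-1})\zeta(z_k)-\sum_{j\succeq k}\psi_{q_j}(z_j).
$$
Then $h_k\le-1$. By (7), $\|\nabla h_k\|\lesssim\sqrt D$ and $\|\nabla^2h_k\|\lesssim m$.

**Step 2: public constraints.** Consider the following functions, none of which depends on $\omega$:
$$
\frac{\|x\|}{R_0}-1,\qquad-\bar x_{s,\alpha},\qquad\bar x_{s,\alpha}-1,\qquad\bar x_{s,\alpha}-\bar x_{s',\alpha|I_{s'}}\quad(s'\in I_s\setminus\{s\}). \tag{10}
$$
All of them are nonpositive at $0$ and at every $x^\omega$. Let $\mathcal U$ be the open set where all of them are less than $\eta$. On $\mathcal U$ we have $\|x\|<2R_0$ and $z_k\in(-1,2)$. We also have $z_j<z_k+2\eta$ whenever $j\succeq k$.

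We claim that, for every $x\in\mathcal U$ and every $k$,
$$
h_k(x)\le\max_jh_j(x)-1\qquad\text{or}\qquad\nabla^2h_k(x)\succeq-\Lambda_0\nabla h_k(x)\nabla h_k(x)^\top. \tag{11}
$$

First, suppose that $k\ge2$ and $z_{k-1}\le1/2$. Every proper ancestor $j$ of $k-1$ has $z_j<1/2+2\eta<\theta_{q_j}$. So all the $\psi$-terms in $h_{k-1}$ vanish, and $h_{k-1}\ge-4k+2\ge h_k+1$.

Second, suppose that a proper ancestor $j$ of $k$, of height $q$, has $z_j\ge\theta_q$. Let $i$ be its child with $i\succeq k$. Then $z_i>\theta_{q-1}+\eta$, so $\psi_{q-1}(z_i)=2^{q+3}-1$. Since $j-k\le2^{q+1}-2$,
$$
h_j-h_k\ge-4(2^{q+1}-2)-3+(2^{q+3}-1)=4.
$$

In the remaining case, $h_k=-4k-\varphi(z_k)$ near $x$, where $\varphi(z)=z+\psi_{q_k}(z)$. By (9), $\varphi''\le\Lambda_0(\varphi')^2$. Since $z_k$ is concave and $\varphi'>0$, the second alternative in (11) holds.

**Step 3: main logits.** Put $\mu=1/(4R_0^2)$ and
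$$
g_k(x)=\Lambda h_k(\pi(x))+\frac\mu2\|\pi(x)\|^2.
$$
For $\Lambda\ge1$ we have $g_k\le2-\Lambda$ and $\|\nabla g_k\|\lesssim\Lambda\sqrt D$. We also have $\|\nabla^2g_k\|\le\Lambda L_1$, where $1\le L_1\lesssim m$ does not depend on $\Lambda$. Choose $\Lambda\lesssim1$ such that
$$
\Lambda\ge\max\{8,4\Lambda_0\},\qquad K\Lambda L_1e^{2-\Lambda}\le\mu/16. \tag{12}
$$
This is possible because $K$, $L_1$ and $1/\mu$ are polynomially bounded in $3mD$.

These logits are sequential by Lemma 5. Indeed, if node $k$ owns slot $t$, all gates $\chi(z_j)$ and all terms $\psi_{q_j}(z_j)$ with $j\ge k$ vanish. The remaining terms involve only $z_1,\dots,z_k$.

**Step 4: constraint logits.** Call a coordinate $(s,\alpha)$ *short* if $|I_s|\le D$. There are at most $SM^D$ short coordinates. Write each function in (10) as $c'+c''$, where $c'$ collects its linear terms in short coordinates. For the norm constraint, take $c'=0$. Each $c''$ is convex and $2/\sqrt D$-Lipschitz.

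Group the constraints according to $c'$. The number $A$ of groups is at most $(SM^D+1)^2$, so $\ln A\lesssim D$. For each group, put
$$
c=c'+\mathcal S_{2/\sqrt D,\ \eta\sqrt D/8}\big[\max c''\big],\qquad
p_c=\Gamma\Big(c-\frac\eta2\Big)+\sqrt{1+\frac{\|x\|^2}{R_0^2}},
$$
where the maximum is over the group and $\Gamma=4(16\Lambda D+\ln A)/\eta\lesssim D$.

The function $c$ is within $\eta/4$ of the largest constraint in its group. It satisfies $\|\nabla c\|\le4$ and $\|\nabla^2c\|\le32/(\eta D)$. Hence $p_c$ is convex and independent of $\omega$, with $\|\nabla p_c\|\lesssim D$ and $\|\nabla^2p_c\|\lesssim1$. We shall use three further facts:

- Outside $\mathcal U$, some $p_c$ is nonnegative.
- On $\mathbb B(0,3R_0)$, every $p_c$ satisfies $\nabla^2p_c\succeq I/(32R_0^2)=\mu I/8$.
- At $0$ and at $x^\omega$, we have $\sum_c\operatorname{sp}(p_c)\le e^{2-16\Lambda D}$.

Define $f=\sum_k\operatorname{sp}(g_k)+\sum_c\operatorname{sp}(p_c)$. Every term in the second sum is convex.

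**Step 5: convexity.** Let $x\in\mathcal U$, and suppose that $k$ satisfies the second alternative in (11). Put $v=\Lambda\nabla h_k(x)$, so that $\nabla g_k=v+\mu x$. By (8) and (12),
$$
\nabla^2\operatorname{sp}(g_k)\succeq\operatorname{sp}'(g_k)\Big(\mu I-\tfrac14vv^\top+\tfrac12(v+\mu x)(v+\mu x)^\top\Big)\succeq\frac\mu4e^{g_k}I.
$$
The last step uses $(a+b)^2\ge a^2/2-b^2$ and $\mu\|x\|^2\le1$.

This applies in particular to an index $k_*$ maximizing $h_k(x)$. Any index that fails the second alternative has $g_k\le g_{k_*}-\Lambda$, and contributes at least $-\Lambda L_1e^{g_{k_*}-\Lambda}I$ to the Hessian. By (12), $\nabla^2f(x)\succeq0$.

Next, let $x\in\mathbb B(0,3R_0)\setminus\mathcal U$. By (12), the first sum has Hessian at least $-\mu I/16$. A nonnegative $p_c$ contributes at least $\mu I/16$, so again $\nabla^2f(x)\succeq0$. Outside $\mathbb B(0,3R_0)$, the first sum is constant. Thus $f$ is convex.

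**Step 6: values.** Take $\varepsilon_0=e^{-12\Lambda D}$ and $\tau_0=12\Lambda D$. We have $f(0)\le(K+1)e^{2-\Lambda}<1/2$, while $f\ge1/2$ outside $\mathcal U$. This gives (H1) and the first half of (H2).

At $x^\omega$, every $z_j$ is at least $1-\eta$. So $\psi_Q(z_K)=16D-1$ and $h_k\le-16D$ for all $k$. Hence $f(x^\omega)\le2De^{2-16\Lambda D}\le\varepsilon_0/2$.

If slot $S$ is quiet at $x$, then $h_K(\pi(x))\ge-4K-3>-8D$. So $f(x)\ge e^{-8\Lambda D}/2>2\varepsilon_0$, which is (H3). ∎

### A.4 Star-convex instance

**Proposition 2.** *There is a hard family of losses, star-convex about their minimizers $x^\omega$, with $L_0\lesssim m$, $G_0\lesssim1+\sqrt{D/m}$ and $\tau_0\lesssim D$.*

*Proof.* **Step 1: a gated chain.** Let $r(z)=\ln(1+(3/4-z)_+^4)$ and $\bar r=\ln(1+(3R_0+1)^4)\lesssim1$. Define
$$
\Sigma=\sum_k\chi(w_{k-1})r(z_k),\qquad h=\ln(1+\Sigma)+\bar r\sum_k(1-\chi(w_k)).
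$$
In Steps 1 and 2 we work on $\mathbb B(0,3R_0)$. There $r(z_k)\le\bar r$ and $0\le h\le2K\bar r$, and $h(x^\omega)=0$.

We have $(r')^2\le16r$. Also $(\chi')^2\le C\chi$, because $\chi$ is nonnegative and has bounded second derivative. So the squared gradient norm of each summand of $\Sigma$ is $\lesssim$ that summand. Summands whose indices have the same parity depend on disjoint sets of coordinates. Together with (7), this gives $\|\nabla\Sigma\|^2\lesssim\Sigma$ and $\|\nabla^2\Sigma\|\lesssim m$. Consequently,
$$
\|\nabla h\|\lesssim1+\sqrt{D/m},\qquad\|\nabla^2h\|\lesssim m.
$$

**Step 2: the radial derivative.** Put $d=x-x^\omega$. Treating the $w_k$ and $z_k$ as separate arguments, $h$ is nonincreasing in $w_k$ because $r(z_{k+1})\le\bar r$. Wherever $\chi'(w_k)\ne0$, we have $\langle\nabla w_k,d\rangle=w_k-1<0$. So the gates contribute nonnegatively to $\langle\nabla h,d\rangle$.

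By concavity, $\langle\nabla z_k,d\rangle\le z_k-3/4$. Moreover, $r'(z)(z-3/4)=4(1-e^{-r})\ge4r/(1+r)$. Thus
$$
\langle\nabla h,d\rangle\ge\frac4{1+\Sigma}\sum_k\chi(w_{k-1})\frac{r(z_k)}{1+r(z_k)}. \tag{13}
$$

Let $c_0=r(5/8)\in(0,1)$, and suppose that $\Sigma<c_0$. If $\chi(w_{k-1})=1$, then $z_k>5/8$, so $w_k>1/2$ and $\chi(w_k)=1$. By induction all gates equal $1$. Then $h=\ln(1+\Sigma)$, and (13) is at least $\Sigma\ge h$.

If instead $\Sigma\ge c_0$, then (13) is at least $2c_0/(1+\bar r)$. Hence, for any $\Lambda\ge(1+\bar r)/c_0$,
$$
\langle\nabla h,d\rangle\ge\min\{h,2/\Lambda\}. \tag{14}
$$

**Step 3: the loss.** Put $g_*=-\Lambda(2K\bar r+1)$, and define
$$
g(x)=g_*+\Lambda h(\pi(x)),\qquad p(x)=g_*+4|g_*|\int_0^{\|x\|/R_0}\sigma(2t-3)\,dt.
$$
Let $f=\operatorname{sp}(g)+\operatorname{sp}(p)$. Choose $\Lambda\lesssim1$ large enough that (14) holds and $e^{-\Lambda}(1+4R_0\sup\|\nabla g\|)\le1$.

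We have $g_*\le g\le-\Lambda$, and both logits attain their minimum $g_*$ at $x^\omega$. They are sequential by Lemma 5. The required derivative bounds follow from Step 1, $|g_*|\lesssim D$ and $R_0^2\ge mD$.

For $\|x\|<2R_0$, inequalities (14) and (8) give
$$
\langle\nabla\operatorname{sp}(g),d\rangle\ge\operatorname{sp}'(g)\min\{g-g_*,2\}\ge\operatorname{sp}(g)-\operatorname{sp}(g_*).
$$
For $\|x\|\ge2R_0$, the left side falls short of the right side by at most $1$. This follows from the choice of $\Lambda$, since $\nabla g$ vanishes outside $\mathbb B(0,3R_0)$.

The function $\operatorname{sp}(p)$ is convex and attains its minimum on all of $\mathbb B(x^\omega,R_0/2)$. Therefore
$$
\langle\nabla\operatorname{sp}(p),d\rangle\ge\operatorname{sp}(p)-\operatorname{sp}(g_*)+\frac{R_0}2\|\nabla\operatorname{sp}(p)\|.
$$
For $\|x\|\ge2R_0$, we have $p\ge0$ and $\|\nabla p\|=4|g_*|/R_0$, so the last term is at least $|g_*|\ge1$. Adding the inequalities for the two samples proves star-convexity.

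**Step 4: values.** Take $\varepsilon_0=4e^{g_*}$ and $\tau_0=|g_*|$. We have $f(0)\le2e^{-\Lambda}<1/2$, while $f\ge1/2$ for $\|x\|\ge2R_0$. Also $f(x^\omega)\le2e^{g_*}$. If slot $S$ is quiet, then $h(\pi(x))\ge\bar r\ge1$, so $f\ge e^{g_*+\Lambda}/2>2\varepsilon_0$. This gives (H1)–(H3). ∎

### A.5 Choice of parameters

The two constructions above need $\tau$ to be at least polylogarithmic. The classical single-block instance covers the remaining range.

**Proposition 3.** *For $D=1$, there is a $(2^{14}m,16,3)$-hard family of convex losses.*

*Proof.* Here $S=m$, $R_0^2=2m-1$ and $\nu=1/(512m)$. Use the single convex logit $g=4\mathcal S_{4,\nu}F-4$, where
$$
F(x)=\max\Big\{\max_{s\le m}(-u_s-8\nu s),\ -1,\ 4\|x\|-5R_0\Big\}.
$$
If $\|x\|\ge2R_0$, the last term dominates on $\mathbb B(x,2\nu)$. Otherwise the argument of Lemma 5 applies. So $g$ is sequential.

We have $F(0)\le0$ and $F(x^\omega)=-1$. Also $F\ge3$ for $\|x\|\ge2R_0$, and $F\ge-1/32$ whenever slot $S$ is quiet. Since $|g-(4F-4)|\le1/32$, conditions (H1)–(H3) hold with $\varepsilon_0=e^{-6}$. The derivative bounds are those of the smoothing. ∎

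**Proof of Theorem 2.** Start from any hard family. Put $n_0=\lceil\varepsilon/\varepsilon_0\rceil$ and $\lambda=\ln(n_0\varepsilon_0/\varepsilon)\ge0$. Take $n_0$ copies of each sample, with logits $(0,g_i-\lambda)$ and the first class as label. The resulting softmax loss is $(\varepsilon/\varepsilon_0)f$.

Translate and rescale $x$ so that $\mathbb B(0,2R_0)$ becomes $\mathbb B(x_0,R)$. By (H1) and (H2), Assumptions 1 and 2 hold provided that
$$
4L_0R_0^2\le\kappa,\qquad4G_0^2R_0^2\le B^2,\qquad\tau_0\le\tau. \tag{15}
$$
By Lemma 6 and (H3), any method making fewer than $S$ queries then fails with probability at least $3/4$ for a uniform $\omega$. It therefore does so for some fixed $\omega$. It remains to satisfy (15) with $S$ large.

There is $\mathcal L=C\ln^C(3T)\ge1$ such that, whenever $mD\le T$, Propositions 1 and 2 give
$$
4L_0R_0^2\le\mathcal Lm^2D,\qquad\tau_0\le\mathcal LD,\qquad
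4G_0^2R_0^2\le\mathcal L\cdot\begin{cases}mD^3,&\text{convex case},\\ \max\{mD,D^2\},&\text{star-convex case}.\end{cases}
$$
Put $D_0=\max\{1,T^2/\kappa\}$ and $m_0=T/D_0\ge1$. By (2),
$$m_0^2D_0\le\kappa,\qquad D_0\le\tau,\qquad m_0D_0=T\le B^2.$$
In the convex case, we also have $m_0D_0^3=\max\{T,T^5/\kappa^2\}\le B^2$. In the star-convex case, we have $D_0\le B$.

If $D_0\ge\mathcal L$, take $m=\lfloor m_0\rfloor$, and let $D$ be the largest power of two not exceeding $D_0/\mathcal L$. Then (15) holds and $S\ge mD\ge T/(4\mathcal L)$.

If $D_0<\mathcal L$, use Proposition 3 with $m=\lfloor2^{-11}m_0\rfloor$; if $m=0$, there is nothing to prove. Since $m_0^2\le\kappa$, $m_0\le B^2$ and $\tau\ge3$, condition (15) holds. Here $S=m\ge\lfloor2^{-11}T/\mathcal L\rfloor$.

In both cases the dimension is at most $SM^S=\exp(\tilde O(T))$. ∎
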